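\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\R}{\mathbb R}
\newcommand{\bp}{\bm p}\newcommand{\bv}{\bm v}\newcommand{\bu}{\bm u}
\newcommand{\bd}{\bm d}\newcommand{\bff}{\bm f}\newcommand{\bB}{\bm B}
\newcommand{\bx}{\bm x}\newcommand{\bfo}{\bm f_0}
\newcommand{\bep}{\bm e_p}\newcommand{\bev}{\bm e_v}
\newcommand{\bnu}{\bm\nu}\newcommand{\bze}{\bm\zeta}
\newcommand{\D}{\mathcal D}
\begin{document}
\title{An Elementary Proof of Prescribed-Performance Preservation Under Degraded Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong, Guo, and Berger showed that projected radial feedback keeps the position and auxiliary-velocity errors of an uncertain second-order system within prescribed bounds on a finite interval, provided the prescribed region lies in the model domain and each capped initial reserve exceeds its integrated adverse rate. We give an elementary proof under the same regularity and gain assumptions. Each reserve is integrated once, from the last time it was at least its capped initial value. The proof needs no nonsmooth calculus, case distinction, or first contact time. Changing the level gives a signed test for both reserves that contains their recovery estimate. Under its additional local bounds, their onset estimate also receives a short, complete proof.
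\end{abstract}
\begin{IEEEkeywords}
Actuator degradation, differential inequalities, funnel control, input constraints, prescribed performance.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{rescribed} performance control \cite{Bechlioulis2008} and funnel control \cite{Ilchmann2002} keep a tracking error inside a time-varying region chosen by the designer. Their analysis usually rests on an input strong enough to turn the error inward near the boundary.

Under saturation, this remains possible if a feasibility condition holds \cite{Hopfe2010,Hackl2013}. Berger \cite{Berger2024} instead lets the boundary yield while the input is saturated. Dong, Guo, and Berger \cite{Dong2026} fix both the boundary and the input limit and allow the actuator to lose effectiveness. The error may then move outward for some time. Their preservation theorem \cite[Thm.~2]{Dong2026} shows that it stays inside if the accumulated outward rate is smaller than the initial reserve.

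The rate bounds in that theorem hold only in a layer next to each boundary, which a trajectory may enter and leave infinitely often. The proof in \cite{Dong2026}, the only one we know, caps each reserve at the edge of its layer. It differentiates the capped function below, above, and on the cap, where the last case uses the fact that an absolutely continuous function has zero derivative almost everywhere on a level set. Recovery is treated by a second argument, a comparison with a reflected integral. We observe that only the current visit to the layer matters. This gives two contributions.
\begin{enumerate}
\item \emph{Preservation by one integration.} Theorem~\ref{thm:main} has the hypotheses and conclusion of \cite[Thm.~2]{Dong2026}. Its proof uses only the fundamental theorem of calculus and the standard existence and continuation theorem for differential equations.
\item \emph{Recovery and onset estimates.} The same integration gives a test that credits inward motion of both errors and contains \cite[Cor.~1]{Dong2026}. We also prove \cite[Prop.~2]{Dong2026} under its original hypotheses, including the input estimate that is deferred there to a supplement.
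\end{enumerate}

The tools are classical. Maximal solutions in an open performance region are standard \cite{Bechlioulis2014,Berger2018}. So is the choice of a last crossing time when the rate near the boundary points inward; see, for example, the proof of \cite[Thm.~4]{Dennstaedt2025}. A last crossing also appears in the onset estimate of \cite{Dong2026}. With signed rates, the idea underlies Reich's formula for the workload of a queue \cite{Reich1958} and the Skorokhod reflection map \cite{Skorokhod1961}. Our contribution is to use it in place of both the capped differentiation and the reflected comparison. The model, controller, and rate expressions are those of \cite{Dong2026}.

\section{System and Controller}\label{sec:model}
\subsection{Model and Bounds}
On $I=[t_a,t_b]$, the state $\bx=(\bp,\bv)\in\R^{2m}$ obeys
\begin{equation}
 \dot{\bp}=\bv,\qquad
 \dot{\bv}=\bff(t,\bx)+\eta(t)\bB(t,\bx)\bu+\bd(t).
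 \label{eq:plant}
\end{equation}
The input is limited by $\|\bu\|\le U$, and the effectiveness satisfies $0\le\eta_L(t)\le\eta(t)\le\bar\eta$. We use Euclidean and induced norms and put $[s]_+=\max\{s,0\}$.

\begin{assumption}[Dynamics]\label{ass:model}
The signals $\eta$ and $\bd$ are measurable. The maps $\bff$ and $\bB$, a nominal drift $\bfo$, and nonnegative envelopes $\bar\Delta_f(t,\bx)$ and $\bar d(t)$ are measurable in $t$. On an open state domain $\mathcal X$ they are locally bounded and locally Lipschitz in $\bx$, uniformly for $t\in I$. In the regions considered,
\begin{equation}
\begin{gathered}
 \|\bff-\bfo\|\le\bar\Delta_f,\qquad\|\bd\|\le\bar d,\\
 \tfrac12(\bB+\bB\T)\succeq b_-\bm I_m,\qquad\|\bB\|\le b_+,
\end{gathered}\label{eq:bounds}
\end{equation}
with $0<b_-\le b_+$.
\end{assumption}

\begin{assumption}[Reference and radii]\label{ass:reference}
The reference $\bp_d$ is in $W^{2,\infty}(I)$. The radii $\rho_1,\rho_2$ are in $W^{1,\infty}(I)$ and have positive minima.
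\end{assumption}

Write $\delta=\bar\Delta_f+\bar d$, $\bep=\bp-\bp_d$, and $\bnu=\bv-\dot{\bp}_d$. We fix bounded representatives of $\ddot{\bp}_d$ and $\dot\rho_i$.

\subsection{Projected Radial Feedback}
All design constants below are positive, and $\beta<1$. The auxiliary velocity error $\bev$ is defined through
\begin{equation}
\begin{aligned}
 D_p&=\max\{\rho_1^2-\|\bep\|^2+\epsilon_p,\epsilon_p/4\},\\
 \bm\alpha&=\dot{\bp}_d-k_p\bep/D_p,\qquad\bev=\bv-\bm\alpha,\\
 D_v&=\max\{\rho_2^2-\|\bev\|^2+\epsilon_v,\epsilon_v/4\}.
\end{aligned}\label{eq:coordinates}
\end{equation}
The objective is to keep the \emph{reserves}
\begin{equation}
 r_p=1-\|\bep\|^2/\rho_1^2,\qquad r_v=1-\|\bev\|^2/\rho_2^2
 \label{eq:reserves}
\end{equation}
positive. Both are continuous on $I\times\R^{2m}$. Let
\begin{equation}
\begin{aligned}
 \D(t)&=\{\bx:r_p\ge0,\ r_v\ge0\},\\
 \Omega&=\{(t,\bx)\in I\times\mathcal X:r_p>0,\ r_v>0\}.
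\end{aligned}\label{eq:regions}
\end{equation}
Where $r_p\ge0$, the derivative of $\bm\alpha$ along \eqref{eq:plant} is the following function of time and state:
\begin{equation}
 \dot{\bm\alpha}=\ddot{\bp}_d-\frac{k_p\bnu}{D_p}
 +\frac{2k_p(\rho_1\dot\rho_1-\bep\T\bnu)\bep}{D_p^2}.
\end{equation}
With $\bm z_v=\bev/D_v$ and
\begin{equation}
\begin{aligned}
 \gamma_v&=\frac{\beta\rho_2}{(1-\beta^2)\rho_2^2+\epsilon_v},\qquad
 s_v=\frac{\gamma_v}{\sqrt{\gamma_v^2+\nu_v^2}},\\
 H_v&=\|\bfo-\ddot{\bp}_d\|+\delta+\|\ddot{\bp}_d-\dot{\bm\alpha}\|
 +\beta|\dot\rho_2|+\delta_v,
\end{aligned}
\end{equation}
the input $\bu$ is the Euclidean projection of
\begin{equation}
 -m_*\left(k_v+\frac{H_v}{s_v\sqrt{\|\bm z_v\|^2+\nu_v^2}}\right)\bm z_v
 \label{eq:controller}
\end{equation}
onto the ball of radius $U$. Thus $\bu$ is a nonpositive multiple of $\bev$. Put $a_v=\|\bu\|$ and $q_v=\|\bev\|$.

We use the following form of the Carath\'eodory existence, uniqueness, and continuation theorem \cite[Sec.~I.5]{Hale1980}.\footnote{It is usually stated on open subsets of $\R\times\R^n$. To reduce to that case, prolong the set by its sections at $t_a$ and $t_b$ and let the field vanish for $t\notin I$.}

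\emph{Continuation theorem.} Let a vector field on a relatively open set $\mathcal O\subset I\times\R^n$ be measurable in time, locally bounded, and locally Lipschitz in the state with locally uniform constants. Each initial point $(t_a,\bx_a)\in\mathcal O$ has a unique maximal locally absolutely continuous solution with graph in $\mathcal O$. If this graph lies in a compact subset of $\mathcal O$, the solution is defined on all of $I$.

The theorem applies to the closed loop on $\Omega$, because the denominators above are bounded away from zero and norms and projections are Lipschitz.

\section{Main Results}\label{sec:results}
\subsection{Margin Rates and Preservation}\label{sec:preservation}
Along any solution in $\Omega$, almost everywhere,
\begin{equation}
\begin{aligned}
 \dot r_p=L_p&:=\frac{2}{\rho_1^2}\Bigl[\Bigl(\frac{k_p}{D_p}
 +\frac{\dot\rho_1}{\rho_1}\Bigr)\|\bep\|^2-\bep\T\bev\Bigr],\\
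 \dot r_v\ge L_v&:=\frac{2}{\rho_2^2}\Bigl[(\eta_Lb_-a_v-\delta)q_v
 +\frac{\dot\rho_2}{\rho_2}q_v^2\\
 &\hspace{5em}-\bev\T(\bfo-\dot{\bm\alpha})\Bigr].
\end{aligned}\label{eq:rates}
\end{equation}
To see this, differentiate \eqref{eq:reserves} using $\dot{\bm e}_p=\bev-k_p\bep/D_p$ and $\dot{\bm e}_v=\bff+\bd+\eta\bB\bu-\dot{\bm\alpha}$. Then insert $\|\bff-\bfo+\bd\|\le\delta$ and $-\eta\,\bev\T\bB\bu\ge\eta_Lb_-a_vq_v$, which follow from \eqref{eq:bounds} and the direction of $\bu$.

For $j=p,v$, fix a cap $r_j^*\in(0,1)$. \emph{Layer $j$} is the part of $\D(t)$ where $r_j\le r_j^*$. Let $\ell_j$ be an integrable function such that $L_j\ge\ell_j(t)$ on layer $j$ for almost every $t\in I$, and set
\begin{equation}
 R_j=\min\{r_j,r_j^*\},\qquad
 Q_j(t)=\int_{t_a}^t[-\ell_j(\tau)]_+\,d\tau.
 \label{eq:Q}
\end{equation}

\begin{theorem}[Preservation of both bounds]\label{thm:main}
Let Assumptions~\ref{ass:model}--\ref{ass:reference} hold, let $r_p(t_a),r_v(t_a)>0$, and let a compact set $\mathcal K\subset\mathcal X$ contain $\D(t)$ for every $t\in I$. If $Q_j(t_b)<R_j(t_a)$ for $j=p,v$, then the closed loop has a unique solution on $I$, and
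\begin{equation}
 R_j(t)\ge R_j(t_a)-Q_j(t)>0,\qquad t\in I,\ j=p,v.
 \label{eq:main}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take the maximal solution in $\Omega$, a time $t$ in its domain, and $j\in\{p,v\}$. Let $s$ be the last time in $[t_a,t]$ with $r_j(s)\ge R_j(t_a)$. It exists because $r_j$ is continuous and $t_a$ qualifies. On the possibly empty interval $(s,t]$ we have $r_j<R_j(t_a)\le r_j^*$, so the state is in layer $j$. Hence
\begin{equation}
 r_j(t)\ge r_j(s)+\int_s^t\ell_j\,d\tau\ge R_j(t_a)-Q_j(t).
 \label{eq:key}
\end{equation}
The right-hand side is at most $r_j^*$, so it also bounds $R_j(t)$ from below. It is at least $\mu=\min_j\{R_j(t_a)-Q_j(t_b)\}>0$. The graph therefore lies in the compact subset $\{(t,\bx)\in I\times\mathcal K:r_p,r_v\ge\mu\}$ of $\Omega$, and the solution is defined on $I$.
\end{IEEEproof}

This completes the proof of \cite[Thm.~2]{Dong2026}. The rest of the section treats the accompanying estimates.

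\subsection{Loss and Reserve Recovery}
The integral $Q_j$ gives no credit for inward motion. To retain that credit, define the continuous functions
\begin{equation}
\begin{aligned}
 Z_j(t)=\min\Bigl\{&R_j(t_a)+\int_{t_a}^t\ell_j\,d\tau,\\
 &r_j^*+\min_{t_a\le s\le t}\int_s^t\ell_j\,d\tau\Bigr\}.
\end{aligned}\label{eq:Z}
\end{equation}
They satisfy $R_j(t_a)-Q_j\le Z_j\le r_j^*$.

\begin{corollary}[Signed test for both reserves]\label{cor:signed}
In Theorem~\ref{thm:main}, replace the condition on $Q_p,Q_v$ by $Z_p,Z_v>0$ on $I$. Then the closed loop has a unique solution on $I$, and $R_j\ge Z_j$ for $j=p,v$.
\end{corollary}
\begin{IEEEproof}
Again take the maximal solution in $\Omega$. If $r_j<r_j^*$ throughout $[t_a,t]$, integrate $\dot r_j\ge\ell_j$ from $t_a$. Otherwise, integrate from the last $s\le t$ with $r_j(s)\ge r_j^*$. Either way $r_j(t)\ge Z_j(t)$, and so $R_j(t)\ge Z_j(t)$. Continuation follows with $\mu=\min_j\min_IZ_j>0$.
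\end{IEEEproof}

With $S(t)=R_v(t_a)+\int_{t_a}^t\ell_v\,d\tau$, definition \eqref{eq:Z} reads
\begin{equation}
 Z_v(t)=S(t)-\max_{t_a\le s\le t}[S(s)-r_v^*]_+ .
\end{equation}
This is the reflected integral of \cite[Cor.~1]{Dong2026}. The hypothesis of that corollary makes $\ell_p=0$ admissible, in which case $Z_p=R_p(t_a)>0$. A constant rate $\ell_v=-\sigma_v<0$ then preserves both bounds for any duration below $R_v(t_a)/\sigma_v$. A constant rate $\ell_v=\sigma_v>0$ restores the cap within $[r_v^*-r_v(t_a)]_+/\sigma_v$, if it holds that long.

Corollary~\ref{cor:signed} also allows the position rate to change sign. For example, suppose $t_a=0$, $R_j(0)=r_j^*$, and $\ell_j=-a\sin t$ is admissible with $0<2a<r_j^*$. Then $Z_j=r_j^*-a(1-\cos t)$ is positive on every horizon, whereas $Q_j$ grows by $2a$ in each period.

\subsection{Initial-State Bound}
The onset estimate uses bounds on a smaller region. Fix $\lambda,W_*>0$ and $0<c<1$, and put
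\begin{equation}
 \bze=\bnu+\lambda\bep,\qquad
 W=(\|\bze\|^2+\lambda^2\|\bep\|^2)^{1/2}.
\end{equation}
Let $\rho_{i,-}$ and $\rho_{i,+}$ be the minimum and maximum of $\rho_i$ on $I$. For $t\in I$ and $W\le W_*$, suppose that $\bB=b\bm I_m+\bm E$, where $0<\underline b\le b\le\overline b$ and $\|\bm E\|\le\varepsilon_E$, and that $0\le\eta_-\le\eta\le\eta_+$. On the same region, require, for constants $M$ and $h$,
\begin{gather}
 \|\bff+\bd-\ddot{\bp}_d\|+\eta_+U\varepsilon_E\le M,\label{eq:M}\\
 h\ge U(\rho_{2,+}^2+\epsilon_v)/(m_*k_v),\label{eq:h}\\
 |k_p/D_p-\lambda|\le\lambda c/\sqrt{1-c^2},\label{eq:kappa}\\
 W_*<\min\{\lambda\rho_{1,-},\sqrt{1-c^2}\,\rho_{2,-}\}.\label{eq:Wstar}
\end{gather}
Set $A_-=\eta_-\underline bU$, $A_+=\eta_+\overline bU$, and $g_w(\xi)=\lambda w(2\xi^2-1)+M\xi$. For $w>0$, the function $g_w$ is increasing and convex on $[0,1]$. The comparison rate of \cite{Dong2026} is $F=\max\{F_-,F_+\}$, where
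\begin{equation}
\begin{aligned}
 F_-(w)&=g_w(c)+A_+c,\\
 F_+(w)&=\min\Bigl\{g_w(1),\\
 &\qquad\max\{g_w(c),g_w(1)-A_-\}+\frac{A_-h}{2w}\Bigr\}.
\end{aligned}
\end{equation}

\begin{proposition}[Duration from the onset state]\label{prop:onset}
Let Assumptions~\ref{ass:model}--\ref{ass:reference} and the preceding bounds hold, and let the states with $W\le W_*$, $t\in I$, lie in a compact subset of $\mathcal X$. Suppose $W(t_a)\le W_0$ and $0<W_0<W_b\le W_*$. If $F>0$ on $[W_0,W_b]$ and
\begin{equation}
 \int_{W_0}^{W_b}\frac{dw}{F(w)}>t_b-t_a,
 \label{eq:time}
\end{equation}
then the solution exists on $I$, where $W<W_b$ and
\begin{equation}
 r_p>1-\frac{W_b^2}{\lambda^2\rho_{1,-}^2},\qquad
 r_v>1-\frac{W_b^2}{(1-c^2)\rho_{2,-}^2}.
 \label{eq:margins}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $P=\bze\T\bev$. Since $\bev-\bze=(k_p/D_p-\lambda)\bep$, condition \eqref{eq:kappa} gives $(1-c^2)\|\bev-\bze\|^2\le c^2(W^2-\|\bze\|^2)$. Expanding yields
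\begin{equation}
 \|\bze\|^2\le c^2W^2+(1-c^2)(2P-q_v^2),
 \label{eq:quadratic}
\end{equation}
or equivalently $\|\bze-(1-c^2)\bev\|^2+c^2(1-c^2)q_v^2\le c^2W^2$. Thus $q_v\le W/\sqrt{1-c^2}$, and also $\|\bep\|\le W/\lambda$. The relatively open set $\{W<W_b\}$ therefore satisfies \eqref{eq:margins} and, by \eqref{eq:Wstar}, lies in $\Omega$.

Take the maximal solution in this set. Where $W>0$, put $\xi=\|\bze\|/W\le1$. Differentiating $W^2$ with $\dot{\bm e}_p=\bze-\lambda\bep$ and using \eqref{eq:M} gives
\begin{equation}
 \dot W\le g_W(\xi)+\eta b\,\bze\T\bu/W.
 \label{eq:Wdot}
\end{equation}

\emph{Case $P\le0$:} Inequality \eqref{eq:quadratic} forces $\xi\le c$, so $\dot W\le F_-(W)$.

\emph{Case $P>0$:} Now $\bze\T\bu=-a_vP/q_v\le0$, so $\dot W\le g_W(1)$. Put $\bar q=\max\{q_v,h\}$ and $\sigma=(P/\bar q+h/2)/W$. By \eqref{eq:controller} and \eqref{eq:h}, $a_v\ge Uq_v/\bar q$. Hence
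\begin{equation}
 \dot W\le g_W(\xi)-A_-\sigma+A_-h/(2W).
 \label{eq:Wsigma}
\end{equation}
Moreover,
\begin{equation}
 2P=2\bar q\sigma W-\bar qh\le\sigma^2W^2+\bar q(\bar q-h)\le\sigma^2W^2+q_v^2.
 \label{eq:square}
\end{equation}
With $\theta=\min\{\sigma,1\}$, inequalities \eqref{eq:quadratic}, \eqref{eq:square}, and $\xi\le1$ give
\[
 \xi^2\le c^2+(1-c^2)\theta^2\le\bigl((1-\theta)c+\theta\bigr)^2,
\]
the last difference being $2c(1-c)\theta(1-\theta)$. Since $g_W$ is increasing and convex,
\[
 g_W(\xi)-A_-\sigma\le(1-\theta)g_W(c)+\theta\bigl(g_W(1)-A_-\bigr).
\]
Together with \eqref{eq:Wsigma}, this proves $\dot W\le F_+(W)$.

If $W(t)>W_0$, integrate $\dot W/F(W)\le1$ from the last earlier time with $W=W_0$. This gives $\int_{W_0}^{W(t)}dw/F(w)\le t_b-t_a$. By \eqref{eq:time}, $W$ is bounded by a constant smaller than $W_b$, and the continuation theorem applies.
\end{IEEEproof}

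The function $W$, the use of convexity, and the final integration come from \cite{Dong2026}. Splitting by the sign of $P$ lets \eqref{eq:square} replace the separate lower bound on the input projection. That bound is assigned there to a supplementary appendix, which we have not consulted.

\subsection{Position Bound During Complete Loss}
For completeness, we record \cite[Thm.~1]{Dong2026} in the same form. The integration is the original one, and only the first exit time is dispensed with.

Suppose $\|\bfo-\ddot{\bp}_d\|+\delta\le M_0(t)$ on a compact set $\mathcal K_0\subset\mathcal X$, with $M_0$ integrable. Put
\[
 \bm e_0(t)=\bep(t_a)+(t-t_a)\bnu(t_a),\quad
 J(t)=\int_{t_a}^t(t-\tau)M_0(\tau)\,d\tau.
\]
Let $\mathcal E$ be the compact set of pairs $(t,\bx)$ with $t\in I$, $\|\bep-\bm e_0(t)\|\le J(t)$, and $\|\bnu-\bnu(t_a)\|\le\int_{t_a}^tM_0\,d\tau$.

\begin{proposition}[Complete loss]\label{prop:loss}
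Under Assumptions~\ref{ass:model}--\ref{ass:reference}, let $\eta=0$ on $I$ and $\mathcal E\subset I\times\operatorname{int}\mathcal K_0$. If $\|\bm e_0\|+J<\rho_1$ on $I$, then the solution exists on $I$ and satisfies $\|\bep\|<\rho_1$.
\end{proposition}
\begin{IEEEproof}
The maximal solution in $I\times\operatorname{int}\mathcal K_0$ has $\|\ddot{\bm e}_p\|\le M_0$. Integrating once and twice places its graph in $\mathcal E$. It is therefore defined on $I$, and $\|\bep\|\le\|\bm e_0\|+J<\rho_1$.
\end{IEEEproof}

\section{Comparison of the Arguments}
Table~\ref{tab:steps} lists the steps used for preservation and recovery. The original preservation proof is already short, and the gain lies in the steps that are no longer required. The calculation \eqref{eq:rates} is common to both proofs, since the hypothesis is stated in terms of $L_p$ and $L_v$. After it, the present argument differentiates nothing further, and the same integration serves for both results.

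\begin{table}[!t]\centering\footnotesize
\caption{Steps in the preservation and recovery proofs}\label{tab:steps}
\begin{tabular}{@{}p{0.19\columnwidth}p{0.41\columnwidth}p{0.29\columnwidth}@{}}\toprule
Step&Proof in \cite{Dong2026}&Present proof\\\midrule
Solution&Constructed near the closed region and stopped at a first zero&Maximal in the open region\\[2pt]
Preservation&Absolute continuity of $R_j$; three cases for $\dot R_j$; derivative on a level set&Inequality \eqref{eq:key}\\[2pt]
Recovery&Derivative of the reflected integral; positive-part comparison; separate position argument&The same integration, from level $r_j^*$\\\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:main} and Propositions~\ref{prop:onset}--\ref{prop:loss} give exactly the bounds of \cite{Dong2026}, so the durations certified there are unchanged. Only Corollary~\ref{cor:signed} weakens a hypothesis.

\section{Conclusion}
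We proved the preservation theorem for projected radial feedback under its original regularity, domain, and integral conditions. Integrating from a last passage time confines the estimate to one interval inside the boundary layer, where the assumed rate applies directly. Taking the level to be the capped initial reserve gives preservation. Taking it to be the cap gives recovery, with signed rates allowed for both errors.

\end{document}
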